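\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[letterpaper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dee}{\mathrm{d}}
\newcommand{\data}{\boldsymbol{Y}^{(n)}}
\newcommand{\ybar}{\overline{Y}_{\!n}}

\title{On Lower Bounds for the Laplace Approximation\\ without Stirling's Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bilodeau, Tang and Stringer showed that the Laplace approximation has relative error of order at least $n^{-1}$ in three basic statistical models. We derive all three bounds from one application of Jensen's inequality, without evaluating the integrals or using any form of Stirling's formula. The resulting bounds hold at explicit sample sizes and have better constants.
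\end{abstract}

\section{Introduction}

\subsection{Accuracy of the Laplace Approximation}

Normalizing constants and marginal likelihoods are often computed by replacing the integrand with a Gaussian curve that has the same mode, height and curvature \citep{tk}. In a regular model with $n$ observations, this Laplace approximation has relative error $O_p(n^{-1})$ \citep{ktk,bst}. \citet{bts}, henceforth BTS, showed that the rate is tight by giving almost sure lower bounds for a Bernoulli, a multinomial and a Poisson model. This paper gives a simpler proof of those three bounds.

\subsection{Earlier Lower Bounds}

For deterministic integrands, \citet{im} and \citet{majerski} bound the error from both sides, with constants that depend on the integrand. \citet{katsevich} bounds the terms of the full Laplace expansion in growing dimension, and shows that her bounds are attained for a quartic exponent. To get a lower bound from such an expansion in a given model, one still has to compute the leading coefficient and control the remainder as the data vary.

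BTS work with closed forms instead. They write each integral in terms of factorials, apply the two-sided Stirling inequalities of \citet{robbins}, and simplify the result by a separate chain of estimates for each model. Stirling's asymptotic series would shorten this last step, at the cost of explicit sample sizes. Either way, the analysis is supplied by a second-order version of Stirling's formula. That formula is itself a tightness theorem for Laplace's method, and in the Poisson model it already contains the assertion to be proved.

\subsection{Contribution: One Inequality for Three Models}

We compare each integral directly with its approximation. After changing variables to the signed root of the log-likelihood ratio, the quotient of the two is a Gaussian expectation involving a single function $v$. Jensen's inequality bounds $v$ from below on the whole real line (Lemma~\ref{lem:key}). Averaging this bound gives the multinomial and Poisson results, and taking its reciprocal gives the Bernoulli result. Because the bound is global, there are no tails or remainders to estimate.

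The ingredients are classical. The signed-root substitution was used for the gamma integral by \citet{mm} and by \citet{lou}, who works with the same function $v$ up to scaling, and for the beta integral by \citet{temme}. Applying Jensen's inequality to the integral form of a Taylor remainder is a familiar route to Bernstein-type bounds on relative entropy; see \citet{pollard}, and \citet{massart} for a binomial bound of this kind. Our common notation for the models is that of quadratic variance functions \citep{morris}, and we reduce the multinomial model to one dimension by stick-breaking \citep{cm}. What we add is the observation that the entropy bound, solved for $v$, determines both the sign and the order of the Laplace error.

\section{Existing Result: The Rate to Be Matched}

Let $\pi(\xi,\data)$ be the joint density of the data $\data=(Y_1,\dots,Y_n)$ and a variable $\xi\in\R^d$ that is to be integrated out. In Bayesian inference $\xi$ is the parameter. In a marginal likelihood it is a random effect, and the parameter is held fixed. Write $\widehat\xi_n$ for the mode, and $\widehat H_n$ for the negative Hessian of $\log\pi(\cdot,\data)$ there. The ratio of the integral to its Laplace approximation is
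\begin{equation}\label{eq:ratio}
R_n=\frac{\int\pi(\xi,\data)\,\dee\xi}{(2\pi)^{d/2}\,|\widehat H_n|^{-1/2}\,\pi(\widehat\xi_n,\data)},
\end{equation}
and the relative error is $|R_n-1|$. The ratio is unchanged if the integrand is multiplied by a positive constant or if $\xi$ is rescaled.

\begin{theorem}[\citealp{bst}]\label{thm:upper}
If $\log\pi(\cdot,\data)$ is almost surely four times differentiable and the conditions of Appendix~\ref{app:regular} hold, then $\mathbb{P}(|R_n-1|\le C/n)\to1$ for some constant $C$.
\end{theorem}

Appendix~\ref{app:regular} checks that this theorem covers the three models below, so their lower bounds show that its rate cannot be improved. Neither the theorem nor that appendix is used to prove the lower bounds.

\section{Finite-Sample and Almost Sure Lower Bounds}

Each theorem in this section first states a deterministic inequality. It then states the corresponding result of BTS (their Theorems~3.2, 3.4 and 3.7, in that order). As in BTS, the sample size beyond which an almost sure bound holds may depend on the data sequence. The proofs are in Appendices~\ref{app:key} and~\ref{app:proofs}.

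\subsection{Bayesian Inference: The Bernoulli Model}

The first model is
\begin{equation}\label{eq:bern}
Y_1,\dots,Y_n\mid\theta\overset{iid}{\sim}\mathrm{Ber}(\theta),\qquad\theta\sim\mathrm{Unif}(0,1),
\end{equation}
with $\xi=\theta$. Let $\ybar$ denote the sample mean.

\begin{theorem}\label{thm:bern}
In model \eqref{eq:bern}, if $n\ge5$ and $1/4\le\ybar\le3/4$, then
\[
R_n\le1-\frac1{4n}.
\]
Hence, for i.i.d.\ $\mathrm{Ber}(\theta^*)$ data with $\theta^*\in(0.25,0.75)$, almost surely $|R_n-1|\ge1/(26n)$ for all large $n$.
\end{theorem}

\subsection{Bayesian Inference: The Multinomial Model}

The second model has $k\ge2$ categories and a uniform prior on the probability simplex $\mathcal S$:
\begin{equation}\label{eq:multi}
Y_1,\dots,Y_n\mid\psi\overset{iid}{\sim}\mathrm{MultiNom}(\psi),\qquad\psi\sim\mathrm{Unif}(\mathcal S).
\end{equation}
The approximation is taken in the log-odds $\xi=(\theta_1,\dots,\theta_{k-1})$, where $\theta_j=\log(\psi_j/\psi_k)$.

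\begin{theorem}\label{thm:multi}
In model \eqref{eq:multi}, every data set satisfies
\[
R_n\ge1+\frac{k-1}{4(n+k+1)}.
\]
Hence $|R_n-1|\ge1/(5n)$ for all $n\ge12$. In particular, this holds for i.i.d.\ $\mathrm{MultiNom}(\psi^*)$ data with any $\psi^*\in\mathcal S$.
\end{theorem}

\begin{remark}
The condition $k\ge2$ is implicit in BTS, since for $k=1$ there is nothing to integrate. Their argument (Appendix~C.3 of the arXiv version) needs every cell count $N_j$ to be positive. It also replaces $\log(1+1/N_j)$ by the smaller quantity $1/(N_j+1)$ at a point where an upper bound is needed. Theorem~\ref{thm:multi} confirms their statement, including on the boundary of $\mathcal S$.
\end{remark}

\subsection{Marginal Likelihood: The Poisson--Gamma Model}

The third model has a fixed parameter $\theta>0$ and a random effect $\xi=\omega$:
\begin{equation}\label{eq:pois}
Y_1,\dots,Y_n\mid\omega\overset{iid}{\sim}\mathrm{Pois}(\omega\theta),\qquad\omega\sim\mathrm{Gamma}(1,1).
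\end{equation}
We write $R_n(\theta)$ for the ratio \eqref{eq:ratio}.

\begin{theorem}\label{thm:pois}
In model \eqref{eq:pois}, if $\ybar>0$, then for every $\theta>0$,
\[
R_n(\theta)\ge1+\frac1{20\,n\ybar}.
\]
Hence, for i.i.d.\ $\mathrm{Pois}(\lambda^*)$ data with $\lambda^*>0$, almost surely $\inf_{\theta>0}|R_n(\theta)-1|\ge1/(26n\lambda^*)$ for all large $n$.
\end{theorem}

\begin{thebibliography}{99}

\bibitem[Bilodeau, Stringer and Tang(2022)]{bst}
B.~Bilodeau, A.~Stringer, and Y.~Tang. Stochastic convergence rates and applications of adaptive quadrature in Bayesian inference. \emph{Journal of the American Statistical Association}, 2022.

\bibitem[Bilodeau, Tang and Stringer(2022)]{bts}
B.~Bilodeau, Y.~Tang, and A.~Stringer. On the tightness of the Laplace approximation for statistical inference. arXiv:2210.09442, 2022.

\bibitem[Connor and Mosimann(1969)]{cm}
R.~J. Connor and J.~E. Mosimann. Concepts of independence for proportions with a generalization of the Dirichlet distribution. \emph{Journal of the American Statistical Association}, 64:194--206, 1969.

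\bibitem[Inglot and Majerski(2014)]{im}
T.~Inglot and P.~Majerski. Simple upper and lower bounds for the multivariate Laplace approximation. \emph{Journal of Approximation Theory}, 186:1--11, 2014.

\bibitem[Kass et~al.(1990)]{ktk}
R.~E. Kass, L.~Tierney, and J.~B. Kadane. The validity of posterior expansions based on Laplace's method. In \emph{Bayesian and Likelihood Methods in Statistics and Econometrics}, pages 473--488. North-Holland, 1990.

\bibitem[Katsevich(2024)]{katsevich}
A.~Katsevich. The Laplace asymptotic expansion in high dimensions. arXiv:2406.12706, 2024.

\bibitem[Lou(2013)]{lou}
H.~Lou. A short proof of Stirling's formula. arXiv:1312.5019, 2013.

\bibitem[Majerski(2015)]{majerski}
P.~Majerski. Simple error bounds for the multivariate Laplace approximation under weak local assumptions. arXiv:1511.00302, 2015.

\bibitem[Marsaglia and Marsaglia(1990)]{mm}
G.~Marsaglia and J.~C.~W. Marsaglia. A new derivation of Stirling's approximation to $n!$. \emph{American Mathematical Monthly}, 97:826--829, 1990.

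\bibitem[Massart(1990)]{massart}
P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18:1269--1283, 1990.

\bibitem[Morris(1982)]{morris}
C.~N. Morris. Natural exponential families with quadratic variance functions. \emph{Annals of Statistics}, 10:65--80, 1982.

\bibitem[Pollard(2002)]{pollard}
D.~Pollard. \emph{A User's Guide to Measure Theoretic Probability}. Cambridge University Press, 2002.

\bibitem[Robbins(1955)]{robbins}
H.~Robbins. A remark on Stirling's formula. \emph{American Mathematical Monthly}, 62:26--29, 1955.

\bibitem[Temme(1992)]{temme}
N.~M. Temme. Asymptotic inversion of the incomplete beta function. \emph{Journal of Computational and Applied Mathematics}, 41:145--157, 1992.

\bibitem[Tierney and Kadane(1986)]{tk}
L.~Tierney and J.~B. Kadane. Accurate approximations for posterior moments and marginal densities. \emph{Journal of the American Statistical Association}, 81:82--86, 1986.

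\end{thebibliography}

\appendix

\section{Regularity Conditions for the Upper Bound}\label{app:regular}

Let $\ell_n$ be the log-likelihood and $\ell_n^\pi=\log\pi(\cdot,\data)$. Theorem~\ref{thm:upper} requires a closed ball $B$ with centre $\xi^*$, and positive constants $M,b,c_1,c_2$, such that the following hold, the first three with probability tending to one.
\begin{enumerate}
\item On $B$, the derivatives of $\ell_n^\pi$ of orders $0$ to $4$ are bounded in absolute value by $nM$.
\item On $B$, the eigenvalues of $-\partial^2\ell_n^\pi$ lie in $[nc_1,nc_2]$.
\item Outside $B$, $\ell_n\le\ell_n(\xi^*)-nb$.
\item $\widehat\xi_n-\xi^*=O_p(n^{-1/2})$.
\item On $B$, the prior density of $\xi$ is bounded away from zero and infinity.
\end{enumerate}
BTS verify these one model at a time. Concavity covers the three models together.

\begin{proposition}
Conditions 1--5 hold for the i.i.d.\ data in Theorems~\ref{thm:bern}, \ref{thm:multi} and~\ref{thm:pois}, provided that $\psi^*$ has positive entries in the second and that $\theta$ is fixed in the third.
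\end{proposition}

\begin{proof}
With $N_j$ the count in category $j$, the function $\ell_n/n$ is, respectively,
\[
\ybar\log\theta+(1-\ybar)\log(1-\theta),\qquad
\sum_{j<k}\frac{N_j}{n}\theta_j-\log\Big(1+\sum_{j<k}e^{\theta_j}\Big),\qquad
\ybar\log(\omega\theta)-\omega\theta-\frac1n\sum_i\log Y_i!.
\]
These functions and the log-priors are smooth and concave. By the strong law, $\ell_n/n$ and $\ell_n^\pi/n$ almost surely converge, locally uniformly and with all derivatives, to a common limit. This limit has negative definite Hessian and an interior maximizer $\xi^*$, namely $\theta^*$, the log-odds of $\psi^*$, or $\lambda^*/\theta$. Conditions 1, 2 and 5 follow for any small ball $B$ about $\xi^*$.

For some $b>0$, both $\ell_n$ and $\ell_n^\pi$ are eventually at least $nb$ smaller on $\partial B$ than at $\xi^*$. By concavity the same is true outside $B$, which gives condition 3 and places $\widehat\xi_n$ in $B$. Condition 2 then gives $\|\widehat\xi_n-\xi^*\|\le\|\nabla\ell_n^\pi(\xi^*)\|/(nc_1)$. The gradient is a constant plus a sum of $n$ centred i.i.d.\ terms with finite variance, so condition 4 holds.
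\end{proof}

\section{The Common Inequality}\label{app:key}

Fix $m>0$, and let $f$ be one of the following two kernels:
\[
\begin{array}{llll}
\text{beta:}&f(\mu)=\mu^{mp}(1-\mu)^{m(1-p)}\ \text{ on }(0,1),&\quad 0<p<1,&\quad\gamma=1;\\[3pt]
\text{gamma:}&f(\mu)=\mu^{m}e^{-m\mu}\ \text{ on }(0,\infty),&\quad p=1,&\quad\gamma=0.
\end{array}
\]
In both cases $f$ tends to zero at the ends of its interval, and
\begin{equation}\label{eq:score}
(\log f)'(\mu)=-m\,\frac{\mu-p}{V(\mu)},\qquad V(\mu)=\mu-\gamma\mu^2.
\end{equation}
Put $\sigma=\sqrt{V(p)}$ and $\mu=p+\sigma y$. Then $V(\mu)=\sigma^2Q(y)$, where
\[
Q(y)=1+\beta y-\gamma y^2,\qquad\beta=(1-2\gamma p)/\sigma.
\]

Define $z$, with the same sign as $y$, by $f(\mu)=f(p)e^{-mz^2/2}$. Integrating \eqref{eq:score} gives $z^2=\int_0^y2s\,\dee s/Q(s)$, that is,
\begin{equation}\label{eq:v}
z=yv,\qquad\text{where}\quad v=\Big(\int_0^1\frac{2t\,\dee t}{Q(ty)}\Big)^{1/2}.
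\end{equation}
Differentiating $z^2$ gives $\dee z/\dee y=1/(vQ)>0$, and $z\to\pm\infty$ at the ends of the interval. We may therefore regard $y$ and $v$ as smooth functions of $z\in\R$, with $y'=vQ(y)$.

Define $\eta$ by $\dee\eta=\dee\mu/V(\mu)$; it is the log-odds of $\mu$ for the beta kernel and $\log\mu$ for the gamma kernel. Let $\rho_\mu$ and $\rho_\eta$ be the ratios of $\int f\,\dee\mu$ and $\int f\,\dee\eta$ to their Laplace approximations. By \eqref{eq:score}, the second derivative of $-\log f$ at the mode is $m/\sigma^2$ in $\mu$ and $m\sigma^2$ in $\eta$. Since $\dee\mu=\sigma y'\,\dee z$ and $\dee\eta=\sigma^{-1}v\,\dee z$,
\begin{equation}\label{eq:gauss}
\rho_\mu=\E\,y'(Z),\qquad\rho_\eta=\E\,v(Z),\qquad\text{where }Z\sim N(0,1/m).
\end{equation}

\begin{lemma}\label{lem:key}
Let $\kappa=\gamma/2+\beta^2/9$. For every $z\in\R$,
\begin{equation}\label{eq:key}
v(z)\ge\sqrt{1+\kappa z^2}-\beta z/3>0.
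\end{equation}
Consequently, for every $c\in[0,\kappa]$,
\begin{equation}\label{eq:avg}
\rho_\eta\ge1+\frac{c}{2m}-\frac{3c^2}{8m^2}.
\end{equation}
\end{lemma}

\begin{proof}
Apply Jensen's inequality to \eqref{eq:v}, with the convex function $x\mapsto1/x$ and the probability density $2t$ on $(0,1)$. Using $yv=z$,
\[
1\le v^2\int_0^1Q(ty)\,2t\,\dee t
=v^2\Big(1+\frac{2\beta y}3-\frac{\gamma y^2}2\Big)
=\Big(v+\frac{\beta z}3\Big)^2-\kappa z^2.
\]
The continuous function $v+\beta z/3$ therefore never vanishes. It equals $1$ at $z=0$, so it is positive, and taking square roots gives the first inequality in \eqref{eq:key}. The second holds because $\kappa\ge\beta^2/9$.

As $\E Z=0$, it follows that $\rho_\eta\ge\E\sqrt{1+cZ^2}$. Now use $\sqrt{1+u}\ge1+u/2-u^2/8$ for $u\ge0$, together with $\E Z^2=1/m$ and $\E Z^4=3/m^2$.
\end{proof}

\section{Proofs for the Three Models}\label{app:proofs}

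\subsection{Proof of Theorem~\ref{thm:bern}}

The integrand is the beta kernel with $m=n$ and $p=\ybar$, so $R_n=\rho_\mu$. Here $y$ is bounded, and integration by parts in \eqref{eq:gauss} gives $R_n=n\,\E[Zy(Z)]=n\,\E[Z^2/v(Z)]$.

For $1/4\le p\le3/4$ we have $\beta^2=(1-2p)^2/\{p(1-p)\}\le4/3$. Thus $\kappa\le2/3$ and $\sqrt{1+\kappa z^2}\le1+z^2/3$. Taking reciprocals in \eqref{eq:key} and rationalizing,
\[
\frac1{v(z)}\le\frac{\sqrt{1+\kappa z^2}+\beta z/3}{1+z^2/2}\le\frac{1+z^2/3+\beta z/3}{1+z^2/2}.
\]
The odd term contributes nothing to the expectation, so
\[
R_n\le n\,\E\Big[Z^2\,\frac{1+Z^2/3}{1+Z^2/2}\Big]
\le n\,\E\Big[Z^2-\frac{Z^4}6+\frac{Z^6}{12}\Big]
=1-\frac1{2n}+\frac5{4n^2}.
\]
This is at most $1-1/(4n)$ when $n\ge5$. If $\theta^*\in(0.25,0.75)$, then by the strong law, almost surely $\ybar\in[1/4,3/4]$ for all large $n$. \qed

\subsection{Proof of Theorem~\ref{thm:multi}}

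Let $N_j$ be the count in category $j$, and put $a_j=N_j+1$. The matrix $\partial\psi_i/\partial\theta_j=\psi_i(\delta_{ij}-\psi_j)$, for $i,j<k$, has determinant $\psi_1\cdots\psi_k$. In the log-odds, the integrand is therefore proportional to
\begin{equation}\label{eq:stick}
\prod_{j=1}^k\psi_j^{a_j}=\prod_{j=1}^{k-1}\mu_j^{a_j}(1-\mu_j)^{a_{j+1}+\dots+a_k},
\qquad\text{where}\quad\mu_j=\frac{\psi_j}{\psi_j+\dots+\psi_k}.
\end{equation}
With $\theta_k=0$, the log-odds of $\mu_j$ is $\eta_j=\theta_j-\log(e^{\theta_{j+1}}+\dots+e^{\theta_k})$. The map $\theta\mapsto\eta$ is a diffeomorphism of $\R^{k-1}$ whose Jacobian matrix $J$ is triangular with unit diagonal. It preserves the integral and the maximum of the integrand. It also preserves the Hessian determinant at the mode, because $H_\theta=J^{\mathsf T}H_\eta J$ at a critical point. So $R_n$ can be computed in the variables $\eta_j$.

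In these variables \eqref{eq:stick} separates, and $R_n$ is the product of the ratios $\rho_\eta$ of $k-1$ beta kernels. The $j$th kernel has $m=a_j+\dots+a_k\in[2,n+k]$ and $p=a_j/m\in(0,1)$. Every beta kernel has $\kappa\ge1/2$, so by \eqref{eq:avg} each factor is at least
\[
1+\frac1{4m}-\frac3{32m^2}\ \ge\ 1+\frac1{4(m+1)}\ \ge\ 1+\frac1{4(n+k+1)}.
\]
Multiplying gives $R_n-1\ge(k-1)/\{4(n+k+1)\}$. This bound increases with $k$, so it is at least $1/(4n+12)$, which is at least $1/(5n)$ when $n\ge12$. \qed

\subsection{Proof of Theorem~\ref{thm:pois}}

Let $m=n\ybar$, a positive integer. The integrand is proportional to $\omega^me^{-(n\theta+1)\omega}$, and the rescaling $\mu=(n\theta+1)\omega/m$ turns it into a multiple of the gamma kernel. Hence $R_n(\theta)=\rho_\mu$ for every $\theta>0$.

For this kernel $Q(y)=1+y$, so $\kappa=1/9$ and $y'=v(1+y)=v+z$. Then \eqref{eq:gauss} gives $\rho_\mu=\rho_\eta$, and \eqref{eq:avg} gives
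\[
R_n(\theta)\ge1+\frac1{18m}-\frac1{216m^2}\ge1+\frac1{20m}.
\]
By the strong law, almost surely $0<\ybar\le1.3\lambda^*$ for all large $n$, and then $20m\le26n\lambda^*$. \qed

\end{document}
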